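# $h$-HOP MEMORY NEEDS SUPERVISION OF ORDER $\min\{B^{h/(h+1)},\,(n/B)^h\}$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Add-one and delete-one effects do not reveal which $B$ of $n$ facts an agent should keep. We ask how many facts supervision must add or delete at once when every answer rests on at most $h$ of them. For fixed $h$ the threshold is $r^\star=\min\{B^{h/(h+1)},(n/B)^h\}$. Minimax set regret tends to 1 far below this order and to 0 far above it. For two-hop questions, the hardest budget requires order $\sqrt n$. The upper bounds come from an exact identity: under random retention, any family of overlapping derivations fails with the same probability as a random number of disjoint ones. The identity also extends approximate inclusion–exclusion from unions to monotone DNFs of every width. Determining the value of a $B$-set to error $\varepsilon$ takes its subsets of size $\Theta\big((B^h\log(1/\varepsilon))^{1/(h+1)}\big)$, with absolute constants. Möbius truncation misses this threshold, and can lose almost all value even at order $B-2$.

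## 1 INTRODUCTION

Anonymous (2027) shows that the effect of adding one fact to an empty memory, or deleting one from a full memory, cannot identify the best budgeted set. The remedy proposed there is to evaluate sets as large as the budget. An appendix of that paper explores the ground in between, reconstructing value from subsets of size at most $r$ by Möbius truncation. It reports that hop count does not predict the order this rule needs, and it makes no claim about the order that *every* rule needs.

We take up that question. If each answer can be derived from at most $h$ facts, what order of supervision is necessary? One might guess $h$, the length of a derivation. But a question can have many overlapping derivations, and value is averaged over questions or their parts, so interactions of every order appear. One might then guess that nothing much smaller than the budget will do. For large pools and budgets, both guesses are wrong.

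**Hop depth fixes a threshold.** The required order is the smaller of $B^{h/(h+1)}$, which additions achieve, and $(n/B)^h$, which deletions achieve. Combining the two kinds of signal saves at most a constant factor (Section 3).

**Overlapping derivations have a normal form.** If each fact is kept with probability $p$, the failure probability is a power series in $1-p^h$ with nonnegative coefficients (Section 4). Both selectors are built on this identity (Sections 5 and 6).

**Approximate inclusion–exclusion holds at every depth.** For $h=1$, recovering a set's value from its small subsets is the problem of Linial & Nisan (1990), whose threshold is $\sqrt B$. We determine the optimal order for every $h$, including its dependence on the error (Section 6).

**The decoding rule and the precision both matter.** Truncating the Möbius expansion fails where reweighting it succeeds. Reconstruction at sublinear order also needs precise values, and we determine how precise (Section 7).

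## 2 PROBLEM AND DEFINITIONS

Let $F$ be a pool of $n$ facts and let $1\le B\le n$ be the budget. A *derivation family of depth $h$* is a family $H$ of subsets of $F$, each of size at most $h$. The empty family and the empty derivation are allowed. Put $f_H(S)=1$ if $S$ contains a member of $H$, and $f_H(S)=0$ otherwise. Thus $f_H$ is a monotone DNF of width at most $h$.

**Definition 1 ($h$-hop value).** *A function $V:2^F\to[0,1]$ is $h$-hop if $V=\mathbb E\,f_H$ for a random derivation family $H$ of depth $h$.*

Here $V(S)$ is the probability that memory $S$ supports a randomly drawn question. One-hop functions are coverage functions up to an additive constant, and every monotone $[0,1]$-valued function is $n$-hop. The $h$-hop functions form a polytope containing $0$. We use two closure properties.

- **(C1)** If $V$ is $h$-hop, so are $R\mapsto V(R\cap S)$ and $R\mapsto V(R\cup S)$ for each fixed $S$.
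- **(C2)** If $V$ and $V'$ are $h$-hop, so is $1-(1-V)(1-V')$. To see this, draw the two families independently and take their union.

**Definition 2 (Order-$r$ anchored observation).** *The observation $\mathcal A_r(V)$ lists $V(R)$ for all $|R|\le r$ (the addition half) and for all $|R|\ge n-r$ (the deletion half).*

The case $r=1$ is the anchored observation of Anonymous (2027). As in that paper, the *set regret* of a $B$-set $S$ is $G_B(S)=\max_{|S'|=B}V(S')-V(S)$. A selector knows $h$, sees $\mathcal A_r(V)$, and returns a possibly random $B$-set. Its *worst-case regret* is the supremum of $\mathbb E\,G_B$ over $h$-hop $V$.

We write $S_p$ for the random subset of $S$ that keeps each fact independently with probability $p$.

## 3 THE REQUIRED ORDER HAS A THRESHOLD

**Theorem 1 (Order of supervision).** *Let $h,r\ge1$ and $r^\star=\min\{B^{h/(h+1)},(n/B)^h\}$.*

*(a) Every selector has worst-case regret at least $1-48\,(r/r^\star)^{1/h}$.*

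*(b) For each $p\in(0,1]$, some selector that reads only the deletion half has worst-case regret at most $e^{-rp^h}+hpn/B$.*

*(c) Some selector that reads only the addition half has worst-case regret at most $4\exp\!\big(-r^{h+1}/(\pi e^{2h}B^h)\big)$.*

*Hence, for fixed $h$, the minimax regret tends to $1$ as $r/r^\star\to0$ and to $0$ as $r/r^\star\to\infty$.*

For the last claim, write $r=\gamma r^\star$ with $\gamma\ge1$. If $r^\star=B^{h/(h+1)}$, use (c). Otherwise use (b) with $p=\gamma^{-1/(2h)}B/n$, which gives $e^{-\sqrt\gamma}+h\gamma^{-1/(2h)}$.

Table 1: **The threshold by hop depth**, up to constant factors. Additions are the cheaper signal below the hardest budget, and deletions are cheaper above it.

| Depth | Additions | Deletions | Hardest budget | Order at that budget |
|---|---|---|---|---|
| 1 | $B^{1/2}$ | $n/B$ | $n^{2/3}$ | $n^{1/3}$ |
| 2 | $B^{2/3}$ | $(n/B)^2$ | $n^{3/4}$ | $n^{1/2}$ |
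| $h$ | $B^{h/(h+1)}$ | $(n/B)^h$ | $n^{(h+1)/(h+2)}$ | $n^{h/(h+2)}$ |

The lower bound rests on a disguise. On small sets, a common question with one derivation can be imitated exactly by rare questions with many derivations.

For a block $T\subseteq F$ of size $b\ge h$, let $W^T$ be the value function of one uniformly random $h$-subset of $T$. Then $W^T(T)=1$ and
$$W^T(R)=\binom{|R\cap T|}{h}\Big/\binom bh\le\big(|R\cap T|/b\big)^h .$$

**Lemma 1 (Disguise).** *Let $r\ge0$ be an integer with $\tau=r^{h+1}/b^h\le1/44$. There is $\kappa\in[0,22\tau]$, depending only on $(h,b,r)$, and there are $h$-hop functions $U^+,U^-$ of $R\cap T$ with $U^\pm(T)=1$, such that*
$$W^T(R)+\kappa U^+(R)=\kappa U^-(R)\qquad\text{whenever }|R\cap T|\le r .$$

The proof is in Appendix A.

*Proof of Theorem 1(a).* Put $\gamma=r/r^\star$. We may assume $\gamma<48^{-h}$, since otherwise the bound is trivial. The definition of $r^\star$ gives
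$$r^{h+1}/B^h\le\gamma^{h+1},\qquad r(B/n)^h\le\gamma,\qquad B\ge r/\gamma\ge h(r+1).$$
In particular $n/B\ge\gamma^{-1/h}$. So $F$ contains $M=\lfloor\gamma^{-1/h}\rfloor$ disjoint blocks $T_1,\dots,T_M$ of size $B$.

Apply Lemma 1 to each block, and define the $h$-hop functions
$$V_j^0=\frac{W^{T_j}+\kappa U_j^++\kappa\sum_{i\ne j}U_i^-}{1+M\kappa},\qquad j=1,\dots,M.$$
On sets of size at most $r$, the numerator equals $\kappa\sum_iU_i^-$, which does not depend on $j$.

To hide $j$ from deletions as well, let $Q$ be the value function of a uniformly random family of $r+1$ pairwise disjoint $h$-subsets of $F$. Deleting $r$ facts leaves one of them intact, so $Q(R)=1$ for $|R|\ge n-r$. For a $B$-set $S$, a union bound gives $Q(S)\le(r+1)(B/n)^h\le2\gamma$.

Let $V_j=1-(1-V_j^0)(1-Q)$. By (C2) these functions are $h$-hop, and they all have the same observation $\mathcal A_r$. The selector's output $S$ therefore has the same law for every $j$. Moreover,
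$$V_j(T_j)\ge1-M\kappa,\qquad V_j(S)\le|S\cap T_j|/B+M\kappa+2\gamma .$$
Averaging over $j$, the expected regret is at least $1-1/M-2M\kappa-2\gamma$. Finally, $1/M\le2\gamma^{1/h}$ and $M\kappa\le22\gamma^{h+1-1/h}\le22\gamma$. The regret is thus at least $1-2\gamma^{1/h}-46\gamma\ge1-48\gamma^{1/h}$. □

**Interpretation.** Far below the threshold, one memory answers almost every question, while the selected memory answers almost none.

## 4 OVERLAPPING DERIVATIONS BEHAVE LIKE DISJOINT ONES

With $k$ disjoint derivations of size $h$, the memory $F_p$ fails with probability $(1-p^h)^k$. Every other failure curve is a mixture of these, possibly with some weight on the zero curve.

**Theorem 2 (Normal form).** *For every $h$-hop $V$ there are $c_k\ge0$ with $\sum_kc_k=1-V(\varnothing)$ such that*
$$1-\mathbb E\,V(F_p)=\sum_{k\ge0}c_k\,(1-p^h)^k\qquad\text{for all }p\in[0,1].$$

**Example 1 (A shared bridge).** Take $h=2$ and $H=\{\{x,y\},\{y,z\}\}$. The failure probability is $1-2p^2+p^3$. In the variable $u=1-p^2$ it becomes
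$$2u-1+(1-u)^{3/2}=\tfrac12u+\tfrac38u^2+\tfrac1{16}u^3+\cdots .$$
So the series can be infinite even for three facts.

*Proof of Theorem 2.* By linearity it suffices to treat $g_H(p)=\Pr[f_H(F_p)=0]$. Put $u=1-p^h$. Let $\mathcal P$ be the class of power series in $u$ that have nonnegative coefficients and converge on $[0,1)$. We show by induction on $|F|$ that $g_H\in\mathcal P$ for every $H$ of depth $h$. If $F=\varnothing$, then $g_H$ is the constant $0$ or $1$.

Differentiating one coordinate at a time gives the Margulis–Russo formula
$$-g_H'(p)=\sum_{v\in F}\Pr\big[f_H(X)=0,\ f_H(X\cup\{v\})=1\big],\qquad X=(F\setminus\{v\})_p .$$
Fix $v$, and list the derivations containing it as $D_{v,1},D_{v,2},\dots$. The event above says that $X$ contains no derivation avoiding $v$, and that it contains $D_{v,j}\setminus\{v\}$ for some $j$.

Split the event according to the least such $j$. The $j$th part requires $D_{v,j}\setminus\{v\}\subseteq X$, which has probability $p^{|D_{v,j}|-1}$. Independently, it requires that $X\setminus D_{v,j}$ contain no member of
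$$H_{v,j}=\{D\setminus D_{v,j}:D\in H,\ v\notin D\}\ \cup\ \{D_{v,i}\setminus D_{v,j}:i<j\}.$$
These two conditions describe the part exactly. The family $H_{v,j}$ has depth $h$ and lives on the smaller pool $F\setminus D_{v,j}$. Therefore
$$-g_H'(p)=\sum_{v,j}p^{|D_{v,j}|-1}g_{H_{v,j}}(p).$$
Since $dp/du=-p^{1-h}/h$, this reads
$$\frac{dg_H}{du}=\frac1h\sum_{v,j}(1-u)^{-(h-|D_{v,j}|)/h}\;g_{H_{v,j}} .$$

Each $g_{H_{v,j}}$ lies in $\mathcal P$ by induction. Each prefactor has the form $(1-u)^{-a}$ with $a\ge0$, because $|D_{v,j}|\le h$, so it lies in $\mathcal P$ too. Hence $dg_H/du\in\mathcal P$. Integrating from $u=0$, where $g_H\ge0$, gives $g_H\in\mathcal P$. Letting $u\uparrow1$, monotone convergence shows that the coefficients sum to $1-f_H(\varnothing)$. □

**Interpretation.** The failure curve extends to an analytic function of $u$ that is bounded by 1 on the unit disc, however large the pool is. Deletions observe it near the centre $u=0$, and additions observe it near the boundary point $u=1$. These two viewpoints produce the two terms of $r^\star$.

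## 5 DELETIONS SUFFICE AT ORDER $(n/B)^h$

The selector scores each candidate set together with a little random padding, and then trims back to the budget.

*Proof of Theorem 1(b).* For a $B$-set $S$, let $g_S(p)=1-\mathbb E\,V(S\cup F_p)$. By (C1) and Theorem 2, $g_S=\sum_kc_k(S)u^k$, with nonnegative coefficients of sum at most 1. Conditioning on the set $R$ of missing facts also gives
$$g_S(p)=\sum_{R\subseteq F\setminus S}\big(1-V(F\setminus R)\big)(1-p)^{|R|}p^{\,n-B-|R|}.$$
The function $1-p=1-(1-u)^{1/h}$ is analytic at $u=0$ and vanishes there. Terms with $|R|>r$ therefore contribute only to powers $u^k$ with $k>r$. So the deletion half determines $\hat g_S=\sum_{k\le r}c_k(S)u^k$. At the given $p$,
$$0\le g_S-\hat g_S\le u^{r+1}\le e^{-rp^h}.$$

Let $\hat S$ minimize $\hat g_S$, and let $S^\star$ be an optimal set. Since $V$ is monotone,
$$g_{\hat S}\le\hat g_{S^\star}+e^{-rp^h}\le g_{S^\star}+e^{-rp^h}\le1-V(S^\star)+e^{-rp^h}.$$
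Thus $Y=\hat S\cup F_p$ satisfies $\mathbb E\,V(Y)\ge V(S^\star)-e^{-rp^h}$.

Return a uniformly random $B$-subset of $Y$. Given $Y$ and a family $H$ with $f_H(Y)=1$, fix one derivation inside $Y$. Each of its at most $h$ facts is dropped with probability $(|Y|-B)/|Y|\le|F_p|/B$. Trimming therefore costs at most $hpn/B$ in expectation. □

**Remark (order one).** Write $d_i=V(F)-V(F\setminus\{i\})$ for the delete-one signal. Then $c_0(S)=1-V(F)$ and $c_1(S)=\frac1h\sum_{i\notin S}d_i$. At $r=1$ and $p<1$, the set $\hat S$ is the top $B$ by delete-one effect. The higher coefficients are successive corrections to that familiar ranking.

## 6 ADDITIONS SUFFICE AT ORDER $B^{h/(h+1)}$

Additions achieve more than selection: they approximately determine the value of every $B$-set. For a $B$-set $S$ and $\eta\in[0,1]$, define the *ambiguity*
$$\Delta_h(B,r,\eta)=\max|V(S)-V'(S)| .$$
The maximum runs over $h$-hop $V,V'$ on the pool $S$ with $|V(R)-V'(R)|\le\eta$ for all $|R|\le r$. We omit $\eta$ when it is zero. Note that $\Delta_h(B,r)=0$ for $r\ge B$.

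**Theorem 3 (Approximate inclusion–exclusion at depth $h$).** *For $1\le r\le B$,*
$$\Delta_h(B,r,\eta)\le2\max\{\eta,e^{-r}\}^{\omega},\qquad\omega=\frac1\pi\Big(\frac r{e^2B}\Big)^h.\tag{1}$$
*Let $m$ be an integer with $1\le m\le B/h$, and put $\ell=(mB^h)^{1/(h+1)}$. Then*
$$\Delta_h(B,r)\le3^{-m}\ \text{ if }r\ge8\ell,\qquad\quad\Delta_h(B,r)\ge2\cdot3^{-m}\ \text{ if }r<\ell/14.\tag{2}$$

We use a case of the classical two-constants theorem, proved in Appendix B.

**Lemma 2.** *Let $0<t<1$ and $0<\varepsilon\le1$. Suppose $\Phi$ is analytic on the unit disc, with $|\Phi|\le1$ there and $|\Phi|\le\varepsilon$ on $[1-t,1)$. Then $|\Phi(0)|\le\varepsilon^{t/\pi}$.*

*Proof of Theorem 3.* Let $c_k$ and $c'_k$ be the coefficients that Theorem 2 assigns to $V$ and $V'$. Put $\Phi(u)=\frac12\sum_k(c'_k-c_k)u^k$. Then $|\Phi|\le1$ on the disc, and
$$2\,\Phi(1-p^h)=\mathbb E\big[V(S_p)-V'(S_p)\big].$$
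For $p\le\rho=r/(e^2B)$ we have
$$\Pr[|S_p|>r]\le\binom Br\rho^r\le(eB\rho/r)^r=e^{-r}.$$
Hence $|\Phi|\le\frac12(\eta+e^{-r})\le\max\{\eta,e^{-r}\}$ on $[1-\rho^h,1)$. Since $2\Phi(0)=V(S)-V'(S)$, Lemma 2 gives (1).

If $8\ell\le r\le B$, then $r\ge e^2\ell$, so $r\omega\ge e^2m/\pi\ge2m$. Thus $\Delta_h(B,r)\le2e^{-2m}\le3^{-m}$.

For the lower bound, take $m$ disjoint blocks $T_i\subseteq S$ of size $b=\lfloor B/m\rfloor$. Then $b\ge h$ and $b\ge B/(2m)$. Apply Lemma 1 to each block at order $r'=\lfloor(b^h/44)^{1/(h+1)}\rfloor$, so that $\kappa\le\frac12$. Put
$$Z_i=W^{T_i}+\kappa U_i^+-\kappa U_i^-=1-(1-W^{T_i})-\kappa(1-U_i^+)+\kappa(1-U_i^-).$$
Then $Z_i(S)=1$, and $Z_i(R)=0$ whenever $|R\cap T_i|\le r'$. So $Z=\prod_iZ_i$ equals 1 at $S$ and vanishes on all sets of size less than $m(r'+1)$.

Each $Z_i$ is a combination of functions $1-V$ with $V$ $h$-hop. Its coefficients sum to 0 and have absolute sum at most 3. By (C2), $Z$ is a combination of the same kind, with sum 0 and absolute sum at most $3^m$. Collecting positive and negative terms gives $Z=a(V-V')$, with $V,V'$ $h$-hop and $0<a\le3^m/2$.

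These two functions differ by at least $2\cdot3^{-m}$ at $S$. They agree on all sets of size less than
$$m(r'+1)\ge m\,\big(B/(2m)\big)^{h/(h+1)}\big/\sqrt{44}\ge\ell/14.\qquad\square$$

*Proof of Theorem 1(c).* Choose any $h$-hop $V'$ that matches the addition half, and return an optimal set for $V'$. By (C1), $V$ and $V'$ differ by at most $\Delta_h(B,r)$ on every $B$-set. The regret is therefore at most $2\Delta_h(B,r)$. This is zero for $r\ge B$, and (1) bounds it otherwise. □

The reconstruction can be taken to be linear. Let $\bar V_j(S)$ be the mean of $V$ over the $j$-subsets of $S$.

**Corollary 1 (One weight per order).** *For $1\le r\le B$ there are $w_0,\dots,w_r$, depending only on $(h,B,r)$, such that every $h$-hop $V$ and every $B$-set $S$ satisfy*
$$\Big|V(S)-\sum_{j\le r}w_j\bar V_j(S)\Big|\le\Delta_h(B,r).$$

*Proof.* For $h$-hop $V,V'$ on $S$, put $y=(\bar V_j(S)-\bar V'_j(S))_{j\le r}$ and $t=V(S)-V'(S)$. The pairs $(y,t)$ form a polytope containing the origin. Averaging $V$ and $V'$ over permutations of $S$ preserves $(y,t)$, so $y=0$ implies $t\le\Delta_h(B,r)$. Linear programming duality gives $w$ with $t-w\cdot y\le\Delta_h(B,r)$ on the whole polytope. Taking $V'=0$, and then $V=0$, gives the two inequalities. □

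## 7 TRUNCATION AND LOW PRECISION LOSE THE GAIN

Anonymous (2027) reconstructs value by the truncation
$$\widehat V_r(S)=\sum_{T\subseteq S,\,|T|\le r}\ \sum_{U\subseteq T}(-1)^{|T|-|U|}V(U).$$
The level sums of these Möbius coefficients are an invertible triangular transform of the means $\bar V_j(S)$. Corollary 1 therefore says that reweighting the levels works at order $O(B^{h/(h+1)})$. Giving every level weight one does not.

**Proposition 1 (Truncation fails).** *Let $n\ge2B$ and $1\le r\le B-2$. For some two-hop $V$, the unique $B$-set maximizing $\widehat V_r$ has regret at least $1-4/(B-1)$.*

Extrapolation from small sets is also sensitive to error, whatever rule is used.

**Proposition 2 (Precision is necessary).** *Let $h\le r$, let $L\ge1$ be an integer, and suppose $\theta=L(r/B)^h\le1/88$. Then $\Delta_h(B,r,3\cdot2^{-L})\ge1-44\theta$.*

Both proofs are in Appendix C. Together, Theorem 3 and Proposition 2 settle the trade-off for reconstruction. With values known to $L$ bits, a small constant error requires, and is achieved at, order
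$$\Theta\big(\max\{B^{h/(h+1)},\ B/L^{1/h}\}\big)$$
for fixed $h$ and $L$ above a constant.

**Scope.** These are worst-case statements about information. They bound the order of the observations, and do not address the number of evaluations or the running time. Our selectors search over all $B$-sets, and we analyze noise only for additions. The model is monotone, which real readers need not be. The constants are too large to predict the experiments of Anonymous (2027) at $B\le5$.

## 8 RELATED WORK

Anchored observations, set regret and the order-$r$ diagnostic come from Anonymous (2027), whose non-identification theorem concerns $r=1$. Selection under other limits on value access is studied by Feige & Tennenholtz (2017) and Balkanski et al. (2017).

The closest mathematics is approximate inclusion–exclusion. Linial & Nisan (1990) found the $\sqrt B$ threshold for unions, and Kahn et al. (1996) improved the error. The rate $\sqrt{B\log(1/\varepsilon)}$ follows from the approximate degree of OR (Buhrman et al., 1999). Sherstov (2009) treats symmetric functions of the events. A recent preprint (arXiv:2612.23797) treats adaptive queries for unions and a pool-selection problem. Unions are our case $h=1$, for which (2) is known. Applying those results to the $\binom Bh$ events "$D\in H$" does not give Theorem 3. That would need unions of about $B^{h/2}$ arbitrary events, whereas we observe only the union of all derivations inside a small set.

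The exponent $h/(h+1)$ also appears in upper bounds on the approximate degree of width-$h$ DNFs (Ambainis, 2007; Childs & Eisenberg, 2005; Sherstov, 2018). Those bounds provide a low-degree approximant to a *known* function. They do not let one recover it from small sets. For example, $\max\{0,2|R|/B-1\}$ on subsets of a $B$-set has bounded approximate degree at each fixed error, yet it vanishes up to size $B/2$.

Several tools are borrowed. Splitting by the first satisfied term is the device of Karp & Luby (1983). Disjoint derivations form the tribes function of Ben-Or & Linial (1985). Threshold curves of properties with small minterms are studied by Friedgut et al. (2013), though we know of no earlier statement of Theorem 2. Our use of bounded analytic functions follows Borwein et al. (1999) and work on population recovery (Polyanskiy et al., 2017; De et al., 2020). Lemma 1 dualizes an inequality of Newman (1976), passing from integers to reals in the manner of Nisan & Szegedy (1994).

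## 9 CONCLUSION

In the worst case, hop depth does govern the order of supervision, and it does so through an exponent. Selecting $B$ of $n$ facts for $h$-hop questions takes additions of order $B^{h/(h+1)}$ or deletions of order $(n/B)^h$, whichever is smaller. Both bounds follow from the positivity of the failure curve in the variable $1-p^h$. Supervision must look at sets, but with exact values and fixed $h$, order $O(n^{h/(h+2)})$ is enough at every budget.

## A DISGUISING A DERIVATION

We use the following published result.

**Newman's inequality (Newman, 1976).** *Let $\Lambda$ be a finite set of positive reals with sum $\sigma$. Every $P$ in the real span of $1$ and the functions $e^{-\lambda t}$, $\lambda\in\Lambda$, satisfies $\|P'\|\le11\sigma\|P\|$, where $\|\cdot\|$ is the supremum norm on $[0,\infty)$.*

Let $\overline{\mathbb N}=\{1,2,\dots,\infty\}$, with the convention $e^{-\infty\cdot\lambda}=0$.

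**Lemma 3.** *If $\sigma\le1/22$, there is a real signed measure $\nu$ on $\overline{\mathbb N}$, with total mass $0$ and total variation at most $22\sigma$, such that*
$$1-e^{-\lambda}=\int e^{-k\lambda}\,d\nu(k)\qquad\text{for all }\lambda\in\Lambda .$$

*Proof.* For $P$ in the span, let $N(P)=\sup_{k\in\overline{\mathbb N}}|P(k)|$. Every $t\ge0$ is within distance 1 of a positive integer. So $\|P\|\le N(P)+11\sigma\|P\|$, which gives $\|P\|\le2N(P)$. Hence
$$|P(0)-P(1)|\le\|P'\|\le22\sigma N(P).$$
Thus $P|_{\overline{\mathbb N}}\mapsto P(0)-P(1)$ is a well-defined functional of norm at most $22\sigma$ on a subspace of $C(\overline{\mathbb N})$. By the Hahn–Banach and Riesz theorems, it is integration against a measure $\nu$ of total variation at most $22\sigma$. Taking $P=1$ and $P=e^{-\lambda t}$ gives the two claims. □

For a block $T$ of size $b$, let $W_k$ be the value function of $k$ independent uniform $h$-subsets of $T$, so that $W_1=W^T$. Let $W_\infty$ be the value function of the family of all $h$-subsets of $T$. With $s=|R\cap T|$, every $k\in\overline{\mathbb N}$ satisfies
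$$W_k(R)=\begin{cases}0,&s<h,\\ 1-e^{-k\lambda_s},&h\le s<b,\\ 1,&s=b,\end{cases}\qquad\text{where }\lambda_s=-\ln\Big(1-\tbinom sh\big/\tbinom bh\Big).$$
The numbers $\lambda_s$ increase with $s$, and $\lambda_s\le2(s/b)^h$ whenever $(s/b)^h\le\frac12$.

Write a nonzero measure of total mass 0 as $\nu=\kappa(\mu^+-\mu^-)$, where $\mu^\pm$ are probability measures and $2\kappa$ is the total variation. The functions $U^\pm=\int W_k\,d\mu^\pm$ are $h$-hop, and $U^\pm(T)=1$. For $h\le s<b$,
$$(W_1+\kappa U^+-\kappa U^-)(R)=z(\lambda_s),\qquad z(x)=1-e^{-x}-\sum_{k<\infty}\nu(\{k\})e^{-kx}.\tag{3}$$
The left side is 0 for $s<h$ and 1 for $s=b$.

*Proof of Lemma 1.* If $r<h$, take $\kappa=0$ and $U^\pm=W_1$. Otherwise $(r/b)^h\le\tau\le1/44$, so $r<b$. The set $\Lambda=\{\lambda_h,\dots,\lambda_r\}$ has sum $\sigma\le2r(r/b)^h=2\tau\le1/22$. Lemma 3 gives $\nu$ with $\kappa\le11\sigma\le22\tau$, and with $z=0$ on $\Lambda$. Now apply (3). □

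## B THE TWO-CONSTANTS ESTIMATE

*Proof of Lemma 2.* Let $\beta=t/(2-t)$, so that $t/2\le\beta<1$. For $\operatorname{Re}\zeta>0$, the principal root $w=\sqrt{\zeta^2+\beta^2}$ is analytic and has positive real part. Hence
$$\Psi(\zeta)=\Phi\Big(\frac{1-w}{1+w}\Big)$$
is analytic and bounded by 1 on the right half-plane.

As $\zeta\to iy$ with $|y|<\beta$, the root $w$ tends to a point of $(0,\beta]$. Then $(1-w)/(1+w)$ tends to a point of $[1-t,1)$, so $|\Psi(iy)|\le\varepsilon$. At $\zeta_0=\sqrt{1-\beta^2}$ we have $w=1$ and $\Psi(\zeta_0)=\Phi(0)$. The Poisson inequality for bounded analytic functions gives
$$\ln|\Phi(0)|\le\frac{\ln\varepsilon}\pi\int_{-\beta}^{\beta}\frac{\zeta_0\,dy}{\zeta_0^2+y^2}=\frac{2\arcsin\beta}\pi\,\ln\varepsilon\le\frac t\pi\ln\varepsilon.\qquad\square$$

## C TRUNCATION AND PRECISION

*Proof of Proposition 1.* Choose $a\in\{0,1\}$ so that $t=r-a$ is odd. Take disjoint sets $G,A,C$ of sizes $B$, $a$ and $B-a$. With $\alpha=2/(B-1)$, define the two-hop function
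$$V(S)=(1-\alpha)\frac{|S\cap G|}B+\alpha\,\mathbf 1[A\subseteq S,\ S\cap C\ne\varnothing].$$
The first term is additive, so truncation reproduces it exactly. The indicator has Möbius coefficient $(-1)^{|T|+1}$ on $A\cup T$ for each nonempty $T\subseteq C$, and zero elsewhere.

A $B$-set on which the indicator vanishes has $\widehat V_r\le1$. For any other $B$-set, put $k=|S\cap C|\ge1$. Since $t$ is odd, $\sum_{j=1}^t(-1)^{j+1}\binom kj=1+\binom{k-1}t$. Therefore
$$\widehat V_r(S)\le\varphi(k)=(1-\alpha)\frac{B-a-k}B+\alpha\Big(1+\binom{k-1}t\Big),$$
with equality at $S=A\cup C$.

The sequence $\varphi$ is convex on $1\le k\le B-a$, and $\varphi(1)\le1$. Since $1\le t\le B-a-2$, we also have $\varphi(B-a)\ge\alpha(B-a)\ge2$. So $A\cup C$ is the unique maximizer. Its value is $\alpha$, while $V(G)=1-\alpha$. □

*Proof of Proposition 2.* Use Appendix A with $T=S$ and $b=B$. Let
$$\Lambda=\{\lambda_re^{-j/L}:0\le j\le J\},$$
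where $J$ is large enough that $\lambda_re^{-J/L}\le\lambda_h/e$. Its sum satisfies
$$\sigma\le\frac{\lambda_r}{1-e^{-1/L}}\le(L+1)\lambda_r\le4\theta\le\frac1{22}.$$
Lemma 3 gives $\nu$ with $\kappa\le44\theta\le\frac12$. The function $z$ in (3) is analytic and bounded by 3 on the right half-plane, and it vanishes on $\Lambda$.

For each $x\in[\lambda_h,\lambda_r]$, the interval $(x/e,x]$ contains $L$ points of $\Lambda$. Dividing $z$ by the corresponding Blaschke factors preserves the bound 3, so
$$|z(x)|\le3\prod_{\lambda\in\Lambda\cap(x/e,\,x]}\frac{x-\lambda}{x+\lambda}\le3\Big(\frac{e-1}{e+1}\Big)^L\le3\cdot2^{-L}.$$
Now take the $h$-hop functions $V=(W_1+\kappa U^+)/(1+\kappa)$ and $V'=\kappa U^-/(1+\kappa)$. By (3), they differ by at most $3\cdot2^{-L}$ on sets of size at most $r$. At $S$ they differ by $1/(1+\kappa)\ge1-44\theta$. □
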